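# Overlapping Communities and the Limits of Exact Low-Rank Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chanpuriya, Musco, Sotiropoulos and Tsourakakis (NeurIPS 2020) showed that a disjoint union of cliques has an exact node embedding of dimension 3, and that every graph of maximum degree $\Delta$ has one of dimension $2\Delta+1$. In their experiments, clustered networks needed far fewer dimensions than random graphs with the same degrees. They asked what structure is responsible.

We prove that community structure alone gives almost no saving in large networks. Superpose $r$ random partitions of the nodes into cliques of size $s$, and let $\Delta=rs$. Once $r$ and $s$ exceed a fixed power of $\log\Delta$, every exact embedding has dimension $\Omega(\Delta/\log^4\Delta)$. The classical sign-rank methods give only $\mathrm{poly}(r)$ for these networks, which can be polylogarithmic in $\Delta$. The bound holds for asymmetric embeddings and every monotone link function. For polylogarithmic $r$ it also determines, up to polylogarithmic factors, the dimension needed to recover all but an $\varepsilon$ fraction of the edges.

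## 1 Introduction

The nodes of a social or collaboration network usually belong to several groups at once. Such groups are a standard explanation for why these networks have few edges and many triangles. A node embedding assigns short vectors to the nodes and predicts edges from their inner products. How many dimensions does it need to represent the groups?

Seshadhri, Sharma, Stolman and Goel [SSSG20] proved that a symmetric dot product model needs nearly linear dimension to generate sparse, triangle-rich graphs. Chanpuriya et al. [CMST20] showed that this obstruction disappears when each node has two vectors. Disjoint cliques then need three dimensions, whatever their size, and any graph of maximum degree $\Delta$ needs at most $2\Delta+1$. Their experiments suggest that clustering helps more generally. They factor `ca-HepPh` and `Facebook` exactly at rank 32, while random graphs with the same expected degrees take rank 96. They leave open which structure the embeddings exploit.

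We test the most natural answer on the simplest model of overlap. Take $r$ independent random copies of their rank-3 example, each a partition into cliques of size $s$, and form the union. Degrees are about $\Delta=rs$ and the clustering coefficient is about $1/r$. A node is described by $r$ community names instead of $\Delta$ neighbor names, so one might expect a dimension close to $r$. Our main result is that this is far from true.

> **Result 1.** In a large network where each node lies in polylogarithmically many random communities, exact embeddings need dimension nearly linear in the degree.

We also describe how the dimension grows from its initial value of 3.

> **Result 2.** While $r$ is below roughly $\frac12\log_2 s$, the exact dimension is $2^r$ up to a factor $O(r)$.

Chanpuriya et al. further observed that most local structure survives at ranks far below the exact one. In our model this effect can be quantified.

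> **Result 3.** For polylogarithmic $r$, and until $k$ approaches the exact dimension, the best $k$-dimensional embedding misses a $1/k$ fraction of the edges, up to polylogarithmic factors.

| Communities per node | Goal | Lower bound | Upper bound |
|---|---|---|---|
| $Cr^24^r\le s$ | exact | $2^{r-1}$ | $(r+2)2^{r-1}$ |
| $r\ge C\log^4\Delta$ | exact | $\Omega(\Delta/\log^4\Delta)$ | $2\Delta+1$ [CMST20] |
| $r\ge C\log^4\Delta$ | miss at most $\varepsilon$ | $\Omega(\min\{\Delta/\log^4\Delta,\ 1/(\varepsilon\log\Delta)\})$ | $O(\min\{\Delta,\ r^2/\varepsilon\})$ |

*Table 1: Dimension as $n\to\infty$. The last two rows assume $s\ge C\log\Delta$. Formal statements are in Section 3.*

The full lower bound needs $\log n$ to be about as large as $\Delta$. For polylogarithmic $r$ this is unavoidable, since dimension $O(r^2\log n)$ always suffices. Our results therefore do not conflict with the experiments. They show that neither a high triangle count nor a small clique cover can yield a much better bound that is independent of $n$.

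## 2 Related Work

**Exact node embeddings.** Our starting point is the following theorem, which rests on an interpolation argument of Alon, Frankl and Rödl [AFR85]. Let $\sigma(z)=\max(0,\min(1,z))$.

**Theorem 4** ([CMST20]). *If each row of $A\in\{0,1\}^{n\times n}$ has at most $\Delta$ ones, then $A=\sigma(XY^T)$ for some $X,Y\in\mathbb R^{n\times(2\Delta+1)}$ such that $XY^T$ has no zero entry.*

Chanpuriya et al. [CRR+23] later obtained dimension $4\alpha^2+1$ for arboricity $\alpha$. Nakis et al. [NHFM25] showed that Euclidean distance models save at most two dimensions, so our lower bounds apply to them too. Bangachev et al. [BBKP26] study the dimension needed for a prescribed margin. We assume no margin. Our random model is a regular version of the overlapping community models studied in, for example, [PV18].

**Lower bounds on sign-rank.** The exact dimension is essentially the sign-rank of the adjacency matrix. Counting sign patterns [AFR85] gives $\Omega(\Delta)$ for large random $\Delta$-regular graphs. It gives only $\Omega(r)$ for our networks, which are described by $O(rn\log n)$ bits.

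The other classical methods are analyzed in [HHP+22]. They use VC dimension, margin [For02], and monochromatic rectangles [APP+05]. Our networks have margin $\Omega(1/r)$ and rectangles of measure $2^{-O(r)}$ under every product distribution, so these methods give at most $\mathrm{poly}(r)$. Recent lower bounds treat Gap Hamming Distance [FHV26] and intersections of halfspaces [BJ26]. In the other direction, every Boolean combination of $r$ equality tests has sign-rank $2^{O(r)}$ [HHP+22, GHIS25].

**Techniques.** We use a two-sided variant of Forster's normalization [For02]. Our main step repeatedly lowers the entropy of an embedding. It borrows from Maurey's empirical method [Pis81] and from sample compression [LW86]. The proof of Result 2 is in the spirit of Nayak's bound for random access codes [Nay99].

## 3 Theoretical Results

An *embedding* of dimension $k$ is a pair $X,Y\in\mathbb R^{n\times k}$, with rows $x_u,y_v$, such that $XY^T$ has no zero entry. It *reconstructs* $(u,v)$ if $\langle x_u,y_v\rangle>0$. It is *exact* for a graph $G$ with adjacency matrix $A$ if it reconstructs precisely the pairs with $A_{uv}=1$. Let $d(G)$ be the least dimension of an exact embedding. The least $k$ with $A=\sigma(XY^T)$ is $d(G)$ or $d(G)-1$: rescale in one direction, and subtract $1/2$ from all entries in the other.

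An *edge* is an ordered pair $u\ne v$ with $A_{uv}=1$. It is *missed* if it is not reconstructed. An embedding is *sparse* if it reconstructs at most $n^{3/2}$ pairs.

An *$r$-layer network* is given by $r$ partitions of $[n]$, whose parts we call *communities*. We set $A_{uv}=1$ when $u$ and $v$ share a community. The diagonal is thus 1, as in the clique example of [CMST20]. In $\mathcal G(n,r,s)$ the layers are independent uniform partitions into $m=n/s$ communities of size $s\ge2$. Write
$$\Delta=rs,\qquad L=\log\Delta .$$
Logarithms are natural. "With high probability" means with probability tending to 1 as $n\to\infty$.

We begin with three simple constructions.

**Theorem 5 (Embeddings of Layered Networks).** *Let $G$ be any $r$-layer network.*

1. *$d(G)\le(r+2)2^{r-1}$.*
2. *$d(G)=O(r^2\log n)$.*
3. *For $\varepsilon\in(0,1)$, some embedding of dimension $3r\lceil r/\varepsilon\rceil+1$ reconstructs no pair with $A_{uv}=0$ and misses at most an $\varepsilon$ fraction of the edges.*

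*Proof.* Number the communities of each layer by integers. Let $a_i$ and $b_i$ be the numbers of the communities of $u$ and $v$ in layer $i$.

For (1), put $e_i=(4r)^{a_i-b_i}+(4r)^{b_i-a_i}$, a matrix of rank at most 2. It equals 2 if $a_i=b_i$ and exceeds $4r$ otherwise. Hence
$$3\sum_i\prod_{j\ne i}e_j-\prod_je_j=\Big(3\sum_i e_i^{-1}-1\Big)\prod_je_j$$
has the right signs. Its rank is at most $r2^{r-1}+2^r$.

For (2), the community indicator vectors have squared norm $r$. Their inner products are at least 1 when $A_{uv}=1$ and are 0 otherwise. As in [FM88], apply the Johnson–Lindenstrauss lemma with distortion $\Theta(1/r)$ and threshold at $1/2$.

For (3), hash the communities independently into $q=\lceil r/\varepsilon\rceil$ buckets. Let $z_i$ indicate that $a_i$ and $b_i$ land in the same bucket. The matrix $-\frac12+\sum_iz_i\,(1-(a_i-b_i)^2)$ has rank at most $3rq+1$ and is negative when $A_{uv}=0$. It is positive on an edge unless $a_i\ne b_i$ collide for some $i$. That has probability at most $r/q\le\varepsilon$, so some hash function works. ∎

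Our main theorem shows that Theorems 4 and 5 are close to the best possible.

**Theorem 6 (Overlapping Communities Need Nearly Linear Dimension).** *There are absolute constants $c,C>0$ with the following property. Suppose that*
$$r\ge CL^4,\qquad s\ge CL,\qquad 1\le k\le c\Delta/L^4,\qquad n\ge\Delta^{Ck}.$$
*With high probability over $G\sim\mathcal G(n,r,s)$, every sparse embedding of dimension $k$ misses at least a $c/(kL)$ fraction of the edges. In particular, for such $r,s$ and $n\ge e^{C\Delta}$, with high probability*
$$\frac{c\,\Delta}{\log^4\Delta}\ \le\ d(G)\ \le\ 2\Delta+1 .$$

The theorem covers every generative model with edge probabilities $\phi(\langle x_u,y_v\rangle)$ for a nondecreasing $\phi$. If these probabilities sum to at most $n^{3/2}/2$, then the pairs of probability above $1/2$ are those reconstructed by a sparse embedding with one extra dimension. Changing the link function or allowing two vectors per node therefore cannot remove this obstruction.

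**Corollary 7.** *Let $CL^4\le r\le L^{O(1)}$, $s\ge CL$ and $n\ge\Delta^2$. With high probability, the least dimension of a sparse embedding that misses at most an $\varepsilon$ fraction of the edges is $\min\{\Delta,\log n,1/\varepsilon\}$, up to a factor $L^{O(1)}$.*

*Proof.* The upper bounds are Theorems 4 and 5. For the lower bound, apply Theorem 6 with $k=\lfloor\min\{c\Delta/L^4,\ \log n/(CL),\ c/(2\varepsilon L)\}\rfloor$. If this is zero, the bound is trivial. ∎

With few layers, the first construction of Theorem 5 is nearly optimal.

**Theorem 8 (Each Layer Doubles the Dimension).** *There is an absolute constant $C$ with the following property. Fix $r,s$ and an integer $1\le q\le r$ with $s\ge Cq^24^q$. With high probability, $G\sim\mathcal G(n,r,s)$ has $d(G)>2^{q-1}$. Hence $d(G)=\Omega(\min\{2^r,\sqrt s/\log s\})$ for all fixed $r,s$.*

We prove Theorem 8 in Appendix A. The proof of Theorem 6 has two parts. Sparsity forces the vectors at the ends of a reconstructed edge to be almost orthogonal. Random communities do not allow so much orthogonality.

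**Sparsity forces orthogonality.**

**Lemma 9.** *Let $|U|=|V|=N>2k$. Suppose $x_u,y_v\in\mathbb R^k$, for $u\in U$ and $v\in V$, have nonzero inner products, at most $\beta N^2$ of them positive. They can be replaced by unit vectors with the same signs of inner products such that:*

1. *$\frac1N\sum_ux_ux_u^T=\frac1N\sum_vy_yy_v^T=:\Sigma$.*
2. *For every $\gamma\in(0,1)$, after deleting at most $(9/\gamma)^k\sqrt\beta\,N$ indices from each of $U$ and $V$, all remaining inner products are at most $\gamma$.*

*Proof.* Perturb the vectors so that any $k$ of the $x_u$ are linearly independent, and likewise for the $y_v$. For invertible $T$ let
$$\Phi(T)=\sum_u\log\|Tx_u\|+\sum_v\log\|T^{-T}y_v\|.$$
There is $c_0>0$ such that, for every unit vector $e$, fewer than $k$ vectors on each side have inner product with $e$ below $c_0$ in absolute value. Let $a\ge b$ be the extreme singular values of $T$. Up to additive terms independent of $T$, the first sum is at least $(N-k)\log a+k\log b$, and the second is at least $-(N-k)\log b-k\log a$. Their total is $(N-2k)\log(a/b)$.

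Since $\Phi$ is invariant under scaling, it attains its minimum at some $T$. Replace the vectors by the normalizations of $Tx_u$ and $T^{-T}y_v$. Differentiating $\Phi(e^{\tau S}T)$ at $\tau=0$, for each symmetric $S$, gives (1).

For (2), divide the sphere into at most $(9/\gamma)^k$ cells of diameter at most $\gamma/2$. On each side, delete the indices whose cell holds at most $\sqrt\beta N$ vectors of that side. If a remaining pair had inner product above $\gamma$, all pairs from its two cells would have positive inner product. There are more than $\beta N^2$ such pairs, a contradiction. ∎

**Random communities prevent orthogonality.** We work in an *independent model*. Fix disjoint node sets $U,V$ of size $N=\lfloor n/8\rfloor$. Independently for each node of $U\cup V$ and each layer, the node *picks* one community or none. Each of the $m$ communities has probability $1/(2m)$. Put $\bar s=N/(2m)\ge s/17$.

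Fix a $\Delta^{-2}$-net $\mathcal N$ of the unit sphere in $\mathbb R^k$ with $|\mathcal N|\le\Delta^{3k}$. *Labelings* are maps $x:U\to\mathcal N$ and $y:V\to\mathcal N$. For a community $g$, let
$$S_g=\sum_{u\in U\text{ picks }g}x_ux_u^T,\qquad T_g=\sum_{v\in V\text{ picks }g}y_vy_v^T .$$
Let $\rho(x)=\frac1N\sum_ux_ux_u^T$, and define $\rho(y)$ likewise. Given a scale $\lambda\in(0,1]$, put $t=\lambda\bar s$ and $f(S)=S(S+tI)^{-1}$, and define
$$F(x,y)=\frac tN\sum_g\operatorname{tr}\big(f(S_g)f(T_g)\big),\qquad \Psi(\rho,\rho')=\lambda r\operatorname{tr}\big(f(\bar s\rho)f(\bar s\rho')\big).$$
The quantity $F$ vanishes exactly when the two sides of every community are orthogonal. The quantity $\Psi$ is, up to a constant, the value one expects when the labels are unrelated to the communities. Since $\|f(S)-f(S')\|\le\|S-S'\|/t$, the function $\Psi$ is $rk$-Lipschitz in each argument in operator norm.

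**Proposition 10.** *There are absolute constants $c_1,C_1>0$ with the following property. Suppose $\Delta\ge C_1$, $k\le\Delta$, $N\ge\Delta^{C_1k}$ and $t\ge C_1L$. With probability at least $1-3e^{-N}$, all labelings satisfy*
$$F(x,y)\ \ge\ c_1\Psi(\rho(x),\rho(y))-C_1L^3 .$$

A direct union bound would leave an error of order $kL$, the entropy of one label. In Appendix A we show that any labeling can be replaced by one of entropy $O(L)$ without greatly increasing $F$. This reduces the error to $O(L^3)$.

*Proof of Theorem 6.* We choose $c$ small and then $C$ large, in terms of $c_1$ and $C_1$.

*Coupling.* In each layer, reveal the true communities of the nodes of $U\cup V$ one at a time. A community that has received at most $s/2$ of them gets the next node with probability at least $(s/2)/n=1/(2m)$. We can therefore generate that node's pick, with the required law and independently of the past, so that whenever it picks such a community, it truly joins it.

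Call a community *crowded* if it ends with more than $s/2$ members of $U\cup V$. All nodes that pick an uncrowded community belong to it. With high probability the following hold.

* At most $rm\Delta^{-2}$ communities are crowded. Each is crowded with probability at most $e^{-s/8}\le\Delta^{-2}/2$ by Hoeffding's inequality. The count in each layer concentrates by the bounded differences inequality for permutations.
* At most $\sqrt n$ pairs of distinct nodes share two communities, since the expected number is at most $\Delta^2$.
* Proposition 10 holds for all scales $\lambda=2^j\lambda_0\le1$, $j\ge0$, where $\lambda_0=\max\{C_1L/\bar s,\,1/k\}\le 1$. There are at most $2L$ such scales.

Now take a sparse embedding that misses an $\varepsilon$ fraction of the edges. Apply Lemma 9 to its rows in $U$ and columns in $V$, with $\gamma=\Delta^{-2}$. Since $n\ge\Delta^{Ck}$, at most $N/\Delta$ nodes are deleted. Round all vectors to $\mathcal N$, obtaining labelings $x,y$. Both $\rho(x)$ and $\rho(y)$ are within $2\gamma$ of $\Sigma$. So at every listed scale,
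$$F(x,y)\ge c_1\Psi(\Sigma,\Sigma)-O(L^3).\tag{1}$$

*An upper bound on $F$.* Crowded communities contribute at most $(t/N)\,k\,rm\Delta^{-2}\le1$. Since $f(S)\preceq S/t$, the others contribute at most $\frac1{Nt}\sum\langle x_u,y_v\rangle^2$. The sum runs over the at most $n\Delta$ triples $(g,u,v)$ with $u\in U\cap g$ and $v\in V\cap g$.

At most $N$ triples contain a deleted node. At most $\varepsilon n\Delta+r\sqrt n$ contain a missed edge. Each remaining triple has $|\langle x_u,y_v\rangle|\le3\gamma$. As $n\le9N$ and $t\ge\lambda s/17$,
$$F(x,y)\le153\,\varepsilon r/\lambda+O(1).\tag{2}$$

*Choosing the scale.* Let $\kappa_j$ be the eigenvalues of $\Sigma$. They sum to 1, and
$$\Psi(\Sigma,\Sigma)=\lambda r\sum_j\Big(\frac{\kappa_j}{\kappa_j+\lambda}\Big)^2 .$$
Suppose the eigenvalues that are at most $\lambda_0$ sum to at least $1/2$. Take $\lambda=\lambda_0$. Cauchy–Schwarz gives $\Psi\ge r/(16k\lambda_0)$.

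Otherwise there is a listed scale $\lambda$ for which the eigenvalues in $(\lambda,2\lambda]$ sum to at least $1/(4L)$. There are at least $1/(8\lambda L)$ of them, so $\Psi\ge r/(32L)$.

Since $\lambda\ge1/k$, in both cases
$$\Psi\ge\frac r{32kL\lambda}\qquad\text{and}\qquad\Psi\ge\min\Big\{\frac r{32L},\ \frac{\Delta}{272\,C_1Lk}\Big\}.$$
By the hypotheses on $r$ and $k$, the second bound is as large a multiple of $L^3$ as we wish. It absorbs the error terms in (1) and (2), leaving $153\,\varepsilon r/\lambda\ge c_1\Psi/2$. The first bound then gives $\varepsilon\ge c/(kL)$.

Finally, an exact embedding is sparse and misses no edge. Taking $k=\lfloor c\Delta/L^4\rfloor$ gives the lower bound on $d(G)$. The upper bound is Theorem 4. ∎

## 4 Open Problems

Our bounds leave a window for $r$ between about $\frac12\log_2s$ and $C\log^4s$. There the dimension lies between $\Omega(\sqrt s/\log s)$ and $2rs+1$. Is it always $\min\{2^r,rs\}^{1+o(1)}$? For large $r$, we also do not know whether the factors $r^2$ in Theorem 5 are necessary.

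The communities in our model overlap independently, and those in real networks do not. It would be useful to find a measurable form of correlation between communities that guarantees small exact dimension. By Theorem 6, a clustering coefficient of $1/\mathrm{polylog}(\Delta)$ is not enough.

## References

[AFR85] N. Alon, P. Frankl, V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. FOCS 1985.

[APP+05] N. Alon, J. Pach, R. Pinchasi, R. Radoičić, M. Sharir. Crossing patterns of semi-algebraic sets. *J. Combin. Theory A*, 2005.

[BBKP26] K. Bangachev, G. Bresler, J. Kogan, Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556.

[BJ26] M. Bun, M. Juvekar. UPP$^{\rm cc}$ is not closed under intersection. arXiv:2610.37634.

[CMST20] S. Chanpuriya, C. Musco, K. Sotiropoulos, C. Tsourakakis. Node embeddings and exact low-rank representations of complex networks. NeurIPS 2020.

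[CRR+23] S. Chanpuriya, R. Rossi, A. Rao, T. Mai, N. Lipka, Z. Song, C. Musco. Exact representation of sparse networks with symmetric nonnegative embeddings. NeurIPS 2023.

[FHV26] F. Frick, K. Hosseini, A. Vasileuski. A $\mathbb Z_2$-topological framework for sign-rank lower bounds. arXiv:2604.01510.

[FM88] P. Frankl, H. Maehara. The Johnson–Lindenstrauss lemma and the sphericity of some graphs. *J. Combin. Theory B*, 1988.

[For02] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 2002.

[GHIS25] M. Göös, N. Harms, V. Imbach, D. Sokolov. Sign-rank of $k$-Hamming distance is constant. arXiv:2506.12022.

[HHP+22] H. Hatami, P. Hatami, W. Pires, R. Tao, R. Zhao. Lower bound methods for sign-rank and their limitations. RANDOM 2022.

[LW86] N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

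[MR06] C. McDiarmid, B. Reed. Concentration for self-bounding functions and an inequality of Talagrand. *Random Struct. Algorithms*, 2006.

[Nay99] A. Nayak. Optimal lower bounds for quantum automata and random access codes. FOCS 1999.

[NHFM25] N. Nakis, N. R. Holm, A. L. Fiehn, M. Mørup. How low can you go? Searching for the intrinsic dimensionality of complex networks using metric node embeddings. ICLR 2025.

[Pis81] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1981.

[PV18] S. Petti, S. Vempala. Approximating sparse graphs: the random overlapping communities model. arXiv:1802.03652.

[SSSG20] C. Seshadhri, A. Sharma, A. Stolman, A. Goel. The impossibility of low-rank representations for triangle-rich complex networks. *PNAS*, 2020.

[Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

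## A Deferred Proofs

We use three published inequalities. All matrices are symmetric and $k\times k$.

**(T1) Matrix Chernoff bound** [Tro12]. Let $Z$ be a sum of independent matrices, each between $0$ and $bI$. For $\mu>0$ and $a\in(0,1)$, except with probability $2ke^{-a^2\mu/(3b)}$,
$$(1-a)(\mathbb EZ+\mu I)\preceq Z+\mu I\preceq(1+a)(\mathbb EZ+\mu I).$$
This follows from the usual form by conjugating with $(\mathbb EZ+\mu I)^{-1/2}$ and splitting $\mu I$ into small deterministic summands.

**(T2) Self-bounding functions** [MR06]. Let $Z\ge0$ be a function of independent variables, and let $Z_j$ be its infimum over the $j$th variable. Suppose $Z-Z_j\le1$ and $\sum_j(Z-Z_j)\le aZ$. Then
$$\Pr[Z\le\mathbb EZ-w]\le\exp\Big(-\frac{w^2}{2(a\,\mathbb EZ+w/3)}\Big).$$

**(T3) The Lieb–Tropp inequality** [Tro12]. For independent bounded $Z_i$ and fixed $H$,
$$\mathbb E\operatorname{tr}\exp\Big(H+\sum_iZ_i\Big)\le\operatorname{tr}\exp\Big(H+\sum_i\log\mathbb Ee^{Z_i}\Big).$$

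### A.1 Proof of Proposition 10

We take $C_1$ sufficiently large. Implied constants do not depend on it.

Let $\operatorname{Ent}(x)$ be the Shannon entropy of the empirical distribution of the labels $x_u$. Write $h=h(x,y)=\operatorname{Ent}(x)+\operatorname{Ent}(y)$. There are at most $(N+1)^{|\mathcal N|}$ empirical distributions, and at most $e^{N\operatorname{Ent}(x)}$ labelings share that of $x$. Hence
$$\sum_{x,y}e^{-Nh(x,y)}\le(N+1)^{2|\mathcal N|}\le e^N.\tag{3}$$

We first treat labelings of small entropy.

**Lemma 11.** *With probability at least $1-e^{-N}$, all labelings satisfy*
$$F(x,y)\ge\tfrac1{16}\Psi(\rho(x),\rho(y))-17(h+2).$$

*Proof.* Fix $x,y$. Put $P=\mathbb ES_g+tI$ and $D=S_g-\mathbb ES_g$. Then
$$(S_g+tI)^{-1}=P^{-1}-P^{-1}DP^{-1}+P^{-1}D(S_g+tI)^{-1}DP^{-1}.$$
We have $(S_g+tI)^{-1}\preceq I/t$ and $\mathbb ED^2\preceq\mathbb ES_g=\bar s\rho(x)$. Since $f(S)=I-t(S+tI)^{-1}$,
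$$\mathbb Ef(S_g)\succeq(1-1/t)f(\bar s\rho(x))\succeq\tfrac12f(\bar s\rho(x)).$$
The same holds for $T_g$, which is independent of $S_g$. As $tm/N=\lambda/2$, we get $\mathbb EF\ge\Psi/8$.

View $Z=NF$ as a function of the picks. Since $f$ is operator monotone, the infimum over one pick is attained by picking nothing. Suppose $u\in U$ picks $g$, and put $M=(S_g+tI)^{-1}$. By the Sherman–Morrison formula, removing this pick lowers $Z$ by
$$\frac{t^2\,x_u^TMf(T_g)Mx_u}{1-x_u^TMx_u}.$$
This is at most 1, because $tM\preceq I$ and $x_u^TMx_u\le1/(t+1)$. Its sum over the $u$ that pick $g$ is at most
$$2t^2\operatorname{tr}(f(T_g)MS_gM)\le2t\operatorname{tr}(f(T_g)f(S_g)).$$
The same bounds hold for $V$, so (T2) applies with $a=4$.

Take $w=\frac12\mathbb EZ+17(h+2)N$. The failure probability is at most $e^{-w/17}\le e^{-(h+2)N}$. Now sum using (3). ∎

Next we set up the compression. Put $\delta=1/L$ and $\eta=1/24$. Let $\mu=C_2L^3$, where the absolute constant $C_2$ ensures
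$$34k\,e^{-\delta^2\mu/204}\le\Delta^{-2}.\tag{4}$$
For $P,P'\succeq0$, let $\operatorname{dist}(P,P')$ be the least $a\ge0$ with
$$e^{-a}(P+\mu I)\preceq P'+\mu I\preceq e^a(P+\mu I).$$
This is a metric.

Given labelings $x,y$, a set $R\subseteq U$, and a coloring $\chi:[r]\to[17]$ of the layers, define
$$\hat S_g=\frac1\eta\sum_{u\in R\text{ picks }g}x_ux_u^T,\qquad K_g=t(\hat S_g+tI)^{-1},\qquad Q_g=K_gf(T_g)K_g .$$
Note that $0\preceq Q_g\preceq I$. For $u\in U$, let $H_u$ be the sum of $Q_g$ over the communities that $u$ picks. Let $B_{u,j}$ be 17 times the part of this sum coming from layers of color $j$. Call $u\in U\setminus R$ *regular* if $\operatorname{dist}(B_{u,j},H_u)\le\delta$ for all $j$.

At a regular node, 17 independent random matrices nearly coincide. This is unlikely unless they lie near a popular value, so the matrices $H_u$ must cluster.

**Lemma 12.** *With probability at least $1-e^{-N}$, the following holds for all $x,y,R,\chi$. The regular nodes can be divided into classes, each with an integer level $\ell\ge0$, such that:*

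1. *at most $e^\ell$ classes have level $\ell$;*
2. *$\operatorname{dist}(H_u,H_v)\le10\delta$ for $u,v$ in the same class;*
3. *the levels of the regular nodes sum to at most $N(h/16+5)$.*

*Proof.* Fix $x,y,R,\chi$ and condition on the picks of $R\cup V$. This determines every $Q_g$. The matrices $B_{u,j}$, for $u\notin R$ and $j\in[17]$, are now independent. The law $\nu_j$ of $B_{u,j}$ does not depend on $u$.

Let $w(P)$ be the mass that $\frac1{17}\sum_j\nu_j$ gives to the closed ball of radius $2\delta$ around $P$. Put $w_u=w(B_{u,1})$, which is positive because the laws are discrete.

If $u$ is regular, then $B_{u,2},\dots,B_{u,17}$ all lie in the ball around $B_{u,1}$. Given $B_{u,1}$, this has probability at most $(17w_u)^{16}$. Therefore
$$\mathbb E\prod_{u\text{ regular}}w_u^{-16}\le(1+17^{16})^N\le e^{49N}.$$
By Markov's inequality, except with probability $e^{-(h+3)N}$,
$$\sum_{u\text{ regular}}\log(1/w_u)\le N(h+52)/16.\tag{5}$$
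There are at most $2^N17^r\le e^N$ choices of $R$ and $\chi$. By (3), with probability at least $1-e^{-N}$, inequality (5) holds for all $x,y,R,\chi$.

Give a regular node the level $\lceil\log(1/w_u)\rceil$. Then (5) yields the third claim. For each $\ell$, choose a maximal set of *centers* in $\{P:w(P)\ge e^{-\ell}\}$ with pairwise distances above $4\delta$. Their balls are disjoint, so there are at most $e^\ell$ centers. Assign each node of level $\ell$ to one such center within $4\delta$ of $B_{u,1}$. These assignments define the classes. Each $H_u$ is within $5\delta$ of its center. ∎

**Lemma 13 (Compression).** *Suppose the conclusion of Lemma 12 holds. For all labelings $x,y$ there is a labeling $x'$ of $U$ with*
$$\operatorname{Ent}(x')\le h(x,y)/4+O(L),\qquad\|\rho(x')-\rho(x)\|\le\Delta^{-3},$$
$$F(x',y)+\mu\le(1+O(1/L))\,(F(x,y)+\mu).$$

*Proof.* The picks are now fixed. We choose $R$, then $\chi$, then $x'$.

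*Step 1: an affine upper bound on $F$.* For symmetric $K$, put $\Gamma(S,K)=KSK+t(I-K)^2$. With $K^*=t(S+tI)^{-1}$, expanding gives
$$\Gamma(S,K)=tf(S)+(K-K^*)(S+tI)(K-K^*)\succeq tf(S).\tag{6}$$
Hence
$$F_R:=\frac1N\sum_g\operatorname{tr}\big(f(T_g)\Gamma(S_g,K_g)\big)\ \ge\ F(x,y).$$

Put each node of $U$ in $R$ independently with probability $\eta$. Fix $g$, and write
$$M=(S_g+tI)^{-1},\qquad\hat M=(\hat S_g+tI)^{-1},\qquad D=S_g-\hat S_g.$$
Then $K_g-K^*=tMD\hat M$. The last term of the identity in (6) is therefore
$$t^2MD\,\hat MM^{-1}\hat M\,DM .$$
By (T1), $M^{-1}\preceq2\hat M^{-1}$ except with probability $2ke^{-\eta t/12}$. When this holds, $\hat MM^{-1}\hat M\preceq(2/t)I$, so the term is at most $2tMD^2M$. Since $\mathbb ED^2\preceq S_g/\eta$, the latter has expectation at most $(2/\eta)f(S_g)$.

When it fails, we use $\operatorname{tr}\Gamma(S_g,K_g)\le\operatorname{tr}S_g+tk$. These bounds sum over $g$ to at most $2\Delta^2N$. Thus
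$$\mathbb E[F_R-F(x,y)]\le\frac2{\eta t}F(x,y)+4\Delta^3e^{-\eta t/12}.$$

Let $p$ be the empirical distribution of $x$. The sum $\sum_{u\in R}\log(1/p(x_u))$ has mean $\eta N\operatorname{Ent}(x)$. Apply Markov's inequality with factor 3 to both nonnegative quantities. Since $t\ge C_1L$, we can fix $R$ with
$$F_R\le(1+O(1/L))F(x,y)+1,\qquad\sum_{u\in R}\log\frac1{p(x_u)}\le\frac{Nh}8.\tag{7}$$

*Step 2: most nodes are regular.* Color the layers independently and uniformly. Then $B_{u,j}$ has mean $H_u$ and is a sum of independent matrices between $0$ and $17I$. By (T1) with $a=\delta/2$, and by (4), each $u\notin R$ is irregular with probability at most $\Delta^{-2}$. Fix $\chi$ with at most $N\Delta^{-2}$ irregular nodes outside $R$. Take the classes given by Lemma 12.

*Step 3: relabeling.* Nodes in $R$ and irregular nodes keep their labels. For a class $\mathcal C$, let $\rho_{\mathcal C}$ be the average of $x_ux_u^T$ over $\mathcal C$. By Carathéodory's theorem, some distribution $\pi_{\mathcal C}$ on at most $k^2+1$ points of $\mathcal N$ has second moment matrix $\rho_{\mathcal C}$. Draw $x'_u$ from $\pi_{\mathcal C}$, independently for each $u\in\mathcal C$.

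To bound the entropy, let $\upsilon_{\mathcal C}$ be uniform on the support of $\pi_{\mathcal C}$, and let $\upsilon$ be uniform on $\mathcal N$. By Lemma 12(1), the measure
$$p'=\frac13\Big(p+\upsilon+\sum_{\mathcal C}2^{-\ell(\mathcal C)-1}e^{-\ell(\mathcal C)}\upsilon_{\mathcal C}\Big)$$
has mass at most 1. Gibbs' inequality gives $N\operatorname{Ent}(x')\le\sum_u\log(1/p'(x'_u))$. Apart from $\log 3$ per node, the contributions are as follows.

* Nodes in $R$ contribute at most $Nh/8$, by (7).
* Irregular nodes contribute at most $N\Delta^{-2}\cdot3kL\le3N$.
* A regular node of level $\ell$ contributes at most $2\ell+1+\log(k^2+1)$. By Lemma 12(3), these total at most $Nh/8+O(NL)$.

So $\operatorname{Ent}(x')\le h/4+O(L)$ for every outcome of the draw.

For the value of $F$, use (6) and the fact that $\Gamma$ is affine in $S$:
$$F(x',y)\le F_R+\frac1N\sum_u\big(x_u'^TH_ux'_u-x_u^TH_ux_u\big).$$
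By Lemma 12(2), each class satisfies
$$\mathbb E\sum_{u\in\mathcal C}x_u'^T(H_u+\mu I)x'_u=\frac1{|\mathcal C|}\sum_{u,v\in\mathcal C}x_v^T(H_u+\mu I)x_v\le e^{10\delta}\sum_{v\in\mathcal C}x_v^T(H_v+\mu I)x_v .$$
Also $\frac1N\sum_ux_u^TH_ux_u\le F_R$. It follows that
$$\mathbb E[F(x',y)+\mu]\le e^{10\delta}(F_R+\mu).$$
By Markov's inequality, $F(x',y)+\mu\le(1+\delta)e^{10\delta}(F_R+\mu)$ with probability at least $\delta/2$. With (7) and $1\le\mu/L$, this is the required bound.

Finally, $\mathbb E\rho(x')=\rho(x)$ and $\mathbb E\|\rho(x')-\rho(x)\|_F^2\le1/N$. The bound on $\rho(x')$ thus fails with probability at most $\Delta^6/N<\delta/2$. Some outcome has all three properties. ∎

*Proof of Proposition 10.* With probability at least $1-3e^{-N}$, Lemma 11 holds, and Lemma 12 holds both as stated and with $U$ and $V$ exchanged.

Starting from any $x,y$, apply Lemma 13 to the first labeling and then to the second. One such round replaces $h$ by at most $\frac9{16}h+O(L)$. Initially $h\le6kL$, so after $O(L)$ rounds we reach labelings $x^*,y^*$ with $h(x^*,y^*)=O(L)$.

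Over these rounds, $F+\mu$ grows by a factor $(1+O(1/L))^{O(L)}=O(1)$. The second moment matrices move by $O(L\Delta^{-3})$, so $\Psi$ changes by $O(1)$. Applying Lemma 11 to $x^*,y^*$ gives
$$O(1)\cdot(F(x,y)+\mu)\ \ge\ F(x^*,y^*)\ \ge\ \tfrac1{16}\Psi(\rho(x),\rho(y))-O(L).$$
Since $\mu=O(L^3)$, the proposition follows. ∎

### A.2 Proof of Theorem 8

We use the first $q$ layers. Put
$$k=2^{q-1},\qquad\theta=\frac1{20q},\qquad\omega=\log\frac1\theta,\qquad\zeta=\frac1{40q\omega}.$$
Fix a $\zeta$-net, in operator norm, of the orthogonal projections on $\mathbb R^k$. It has at most $(3/\zeta)^{k^2}=e^{O(qk^2)}$ elements.

Suppose each community $g$ is assigned a projection $P_g$ from the net. Let $g_i(u)$ be the community of $u$ in layer $i$, and define
$$\Lambda_g=-\omega(I-P_g),\qquad M_i=\frac1m\sum_{g\text{ in layer }i}e^{\Lambda_g},\qquad W_u=\sum_{i=1}^q\big(\Lambda_{g_i(u)}-\log M_i\big).$$
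Define $M_i'$ and $W'_u$ in the same way from $\Lambda'_g=-\omega P_g$. We claim that, with high probability, every assignment satisfies
$$\frac1n\sum_u\big(\lambda_{\max}(W_u)+\lambda_{\max}(W'_u)\big)\le2\log k+0.2.\tag{8}$$

First let all $g_i(u)$ be independent and uniform. For a fixed assignment, (T3) gives $\mathbb E\operatorname{tr}e^{W_u}\le k$, and likewise for $W'_u$. By independence over $u$ and Markov's inequality, (8) fails with probability at most $2e^{-0.1n}$.

There are $e^{O(q^2k^2m)}$ assignments. Our model arises by conditioning on all communities having size $s$. That event has probability
$$\Big(\frac{n!}{(s!)^mm^n}\Big)^q\ge(e\sqrt s)^{-qm}.$$
Since $m=n/s$ and $s\ge Cq^24^q$, the union bound and the conditioning together cost a factor at most $e^{0.05n}$. This proves the claim.

Now suppose $G$ has an exact embedding of dimension $k$. Apply Lemma 9 to all rows and columns, with $\beta=\Delta/n$. Let $\gamma\to0$ slowly enough that only $o(n)$ nodes are deleted. In all but $o(n)$ communities $g$, we have $|\langle x_u,y_v\rangle|\le\gamma$ for all $u,v\in g$.

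For such a $g$, let $P$ project onto the eigenvectors of $\sum_{u\in g}x_ux_u^T$ with eigenvalue at least $\gamma$. For $u\in g$,
$$x_u^T(I-P)x_u\le\gamma,\qquad y_u^TPy_u\le s\gamma.$$
Let $P_g$ be the net point nearest to $P$. Assign the other communities arbitrarily. Testing $W_u$ on $x_u$ and $W'_u$ on $y_u$, and using Lemma 9(1), the left side of (8) is at least
$$-2q\omega\zeta-o(1)-\sum_{i=1}^q\operatorname{tr}\big(\Sigma(\log M_i+\log M_i')\big).$$
We have $M_i+M'_i=(1+\theta)I$. These matrices therefore commute, and
$$\log M_i+\log M'_i\preceq2\log\frac{1+\theta}2\,I\preceq(2\theta-2\log2)I.$$
Since $\operatorname{tr}\Sigma=1$, inequality (8) implies
$$2q\log2-0.15-o(1)\le2(q-1)\log2+0.2 .$$
This is false for large $n$, so $d(G)>2^{q-1}$. The last assertion of the theorem follows by taking the largest admissible $q$; if there is none, $s$ is bounded and the assertion is trivial. ∎
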